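\documentclass{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[english]{babel}
\usepackage{geometry}
\newtheorem{thm}{Theorem}[subsection]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\IS}{\mathrm{IS}}
\newcommand{\smp}{\stackrel{+}{\smile}}
\newcommand{\smm}{\stackrel{-}{\smile}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\pf}{\noindent{\bf Proof:} }
\DeclareMathOperator{\sv}{sv}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Lim}{Lim}
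\DeclareMathOperator{\Li}{Li}
\DeclareMathOperator{\Ls}{Ls}

\begin{document}

\title{On the Limits of $\varphi_p$-Convex Sets: a Multiary Characterization for Two Signed Coordinates and Universality for Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \cite{bh}, $\mathbb B$-convexity was obtained as a limit of $\varphi_p$-convexities, and \cite{b25} gives a multiary formula for the limit of the hulls of a fixed finite set. We ask which compact subsets of $\R^n$ are Painlev\'e-Kuratowski limits of $\varphi_p$-convex sets that are free to vary with $p$. The answer depends on the number $s$ of coordinates allowed to take both signs. For $s\le 1$, the limits are the idempotent symmetric convex sets. For $s=2$, we characterize them by explicit conditions on pairs and on cycles of points. In that case, pairs suffice if $n\le 3$, and no bounded number of points suffices if $n\ge 4$. For polytopal sets with rational generators and $s=2$, the conditions can be tested in polynomial time. For $s=3$, we prove a universality theorem in dimension five: every set defined by integer polynomial equations and strict inequalities is, up to a Euclidean factor, homeomorphic to the realization space of a polytopal subset of $\R_+^2\times\R^3$. Recognizing limit polytopes in this fixed dimension is hard for the existential theory of the reals, and no number field suffices to realize them all.
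\end{abstract}

{\bf AMS:} 52A01, 52C40, 14T10

\section{Introduction}

Briec and Horvath \cite{bh} introduced $\mathbb B$-convexity by letting $p$ tend to infinity in the convexities induced on $\R^n$ by the change of variable $\varphi_p(\lambda)=\lambda^{2p+1}$. In the nonnegative orthant the outcome is Max-Times convexity, the multiplicative form of tropical convexity. Outside the orthant, terms of opposite signs may cancel. Briec \cite{b15} accounted for this with a non-associative operation $\boxplus$ and the two-point notion of idempotent symmetric convexity. In \cite{b25} he gave a multiary formula for the limit $Co^\infty(A)$ of the hulls of a fixed finite set $A$.

It is also observed in \cite{b25} that the limit may change when the points of $A$ are replaced with sequences converging to them. The formula therefore describes only some of the limits, and a basic question remains. Which sets are limits of $\varphi_p$-convex sets, and can they be recognized by algebraic conditions on finitely many points?

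We study this question for compact subsets of $\E^{n,s}=\R_+^{n-s}\times\R^s$. The polytopal sets below are the sets $\PP[A]$ obtained by taking, in each orthant, the Max-Times hull of the points of a finite set $A$ that lie there. There are three regimes.
\begin{itemize}
\item For $s\le1$, the limits are the compact idempotent symmetric convex sets. This case is essentially known.
\item For $s=2$, we give a complete multiary characterization in every dimension (Theorem \ref{cyclic}). It reduces to a two-point condition when $n\le3$, and to no condition on boundedly many points when $n\ge4$ (Theorem \ref{arity}). Polytopal limits can be realized with rational coefficients, and their realization spaces are convex in logarithmic coordinates. For rational $A$, they can be recognized in polynomial time (Proposition \ref{tame}).
\item For $s=3$, already in $\R^5$, realization spaces can be as complicated as the solution set of any system of integer polynomial equations and strict inequalities. Recognition is $\exists\R$-hard, and no number field realizes all polytopal limits (Theorem \ref{univ}).
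\end{itemize}
Three is thus the least number of signed coordinates for which universality occurs. Whether boundedly many points suffice is settled for every pair $(n,s)$ except $n=s=3$, which we leave open.

A limit of $\varphi_p$-convex sets is the image of a convex set under a signed non-Archimedean valuation. Without signs, such images are well understood: see Develin and Yu \cite{dy} for polytopes, and Allamigeon, Gaubert and Skomra \cite{ags} for convex semialgebraic sets. With signs, Loho and V\'egh \cite{lv} described the union of the images of all the lifts of a polytope. Loho and Skomra \cite{ls} described their intersection, showed that images of convex sets are TC-convex, and lifted the TC-hemispaces. These results do not decide which sets are the image of a single convex set, and we know of no earlier characterization once two coordinates are signed.

When the dimension is unbounded, obstructions are to be expected from the work of Lawrence \cite{law} on the orthants met by a convex set, and from Mn\"ev's universality theorem \cite{mnev,shor}. In a fixed dimension there are only finitely many orthants and oriented matroids. Moreover, the limit does not retain the face lattice of a polytope, so Richter-Gebert's universality theorem for $4$-polytopes \cite{rg} does not apply. Our method is to use the nonnegative coordinates as an index set. By Schnyder's theorem \cite{sch}, two of them are enough to store any planar system of incidences between subspaces of $\R^3$. The arithmetic is then done with constructions of von Staudt type. The idea of removing crossings from a system of equations appears in \cite{dkmr}.

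Section 2 introduces limit convex sets and their lifts. Section 3 treats two signed coordinates, and Section 4 proves the universality theorem.

\section{Limit Convex Sets}

\subsection{Generalized Convexity and Idempotent Operations}

Throughout, $q=2p+1$, $\phi_p(x)=(x_1^q,\dots,x_n^q)$ and $[m]=\{1,\dots,m\}$. A set $C\subset\R^n$ is $\varphi_p$-convex if $\phi_p(C)$ is convex, and $Co^p(A)=\phi_p^{-1}(Co(\phi_p(A)))$. We write $\Li$, $\Ls$ and $\Lim$ for the lower, upper and full Painlev\'e-Kuratowski limits as $p\to\infty$.

\begin{defn}
A nonempty compact set $K\subset\R^n$ is {\bf limit convex} if $K=\Lim C_p$ for some $\varphi_p$-convex sets $C_p$. It has the {\bf $N$-point property} if any $N$ points of $K$ lie in a limit convex subset of $K$.
\end{defn}

After intersecting the $C_p$ with a large cube and changing finitely many of them, we may assume that they are nonempty and uniformly bounded. The convergence then holds in the Hausdorff-Pompeiu metric. By a diagonal argument, limit convex sets form a closed class for this metric. Hence $K$ is limit convex as soon as it has the $N$-point property for every $N$.

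For real $\lambda,\mu$, the number $\lambda\boxplus\mu$ is $0$ if $\lambda=-\mu$, and is otherwise whichever of the two has the larger absolute value. The associative operations $\smp$ and $\smm$ agree with $\boxplus$, except that $\lambda\smp(-\lambda)=|\lambda|$ and $\lambda\smm(-\lambda)=-|\lambda|$. They act on vectors coordinatewise. A set is {\bf idempotent symmetric convex} if it contains $x\boxplus\lambda y$ whenever it contains $x,y$ and $\lambda\in[0,1]$. The smallest such set containing $A$ is denoted by $\IS[A]$.

If a finite set $A$ lies in one closed orthant, its Max-Times hull $\mathbb B[A]$ consists of the $\boxplus$-sums of the vectors $\lambda_xx$, $x\in A$, with $\lambda_x\ge0$ and $\max\lambda_x=1$. For any nonempty finite $A$, we define the {\bf polytopal set}
\[
\PP[A]=\bigcup_O\mathbb B[A\cap O],
\]
where $O$ ranges over the closed orthants. No cancellation occurs within an orthant, so $\PP[A]\cap O=\mathbb B[A\cap O]$.

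We use two ways of letting points move with $p$. Given a subfield $F$ of $\R$, an {\bf $F$-sum} is a sequence $p\mapsto\sum_lc_lr_l^q$, with finitely many $c_l\in F$ and real $r_l>0$. We say that $K$ is {\bf realizable over $F$} if
\[
K=\Lim Co^p\big(\{x^{(1,p)},\dots,x^{(m,p)}\}\big),
\]
where all the coordinates of the $\phi_p(x^{(j,p)})$ are $F$-sums.

Next, let $c=(c_{x,i})$ be a family of positive numbers indexed by the nonzero coordinates of the points of $A$. Let $A_c^{(p)}$ be obtained by replacing each such $x_i$ with $c_{x,i}^{1/q}x_i$, so that $A_c^{(p)}\to A$. The {\bf realization space} of $A$ is
\[
\mathcal R(A)=\big\{c:\ \Lim Co^p(A_c^{(p)})=\PP[A]\big\}.
\]
The fixed points considered in \cite{b25} correspond to $c_{x,i}=1$.

\subsection{Limits and Non-Archimedean Lifts}

We use Robinson's asymptotic field \cite{lr}. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The real sequences $\bx=(x_p)$ with $\sup|x_p|^{1/q}<\infty$ form a ring, on which we put
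\[
\sv(\bx)=\lim_{\mathcal U}x_p^{1/q}.
\]
The sequences with $\sv(\bx)=0$ form a maximal ideal. The quotient $\K$ is an ordered field containing $\R$, in which $\bx>0$ means $\sv(\bx)>0$. The map $\sv$ is multiplicative and nondecreasing, and it sends a real constant to its sign. With $x=\sv(\bx)$ and $y=\sv(\by)$, we have
\begin{equation}\label{sum}
x\smm y\ \le\ \sv(\bx+\by)\ \le\ x\smp y .
\end{equation}

For $r\in\R$, let $\hat r$ be the class of $(r^q)$, so that $\sv(\hat r)=r$. A vector $\bx\in\K^n$ with $\sv(\bx)=x$ is a {\bf lift} of $x$. The sign and the value of $\sv$ of an $\R$-sum are read from its leading term and do not depend on $\mathcal U$.

The residue field $\Bbbk=\{|\sv|\le1\}/\{|\sv|<1\}$ is an ordered field containing $\R$. The residue of $\bx$ has sign $\sv(\bx)$ if $|\sv(\bx)|=1$, and vanishes if $|\sv(\bx)|<1$.

\begin{lem}\label{ultra}
Let $C_p$ be nonempty, uniformly bounded $\varphi_p$-convex sets. Let $\bC\subset\K^n$ consist of the classes of the sequences $(\phi_p(x^{(p)}))$ with $x^{(p)}\in C_p$.

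$(a)$ $\bC$ is convex. If $C_p=Co^p(\{x^{(1,p)},\dots,x^{(m,p)}\})$, it is the convex hull of the $m$ corresponding classes.

$(b)$ $\Lim C_p=K$ if and only if $\sv(\bC)=K$ for every choice of $\mathcal U$.
\end{lem}
\pf $(a)$ Convex weights in $\K$ are exactly the classes of sequences of real convex weights. To obtain such representatives, replace negative terms with zero and normalize.

$(b)$ We always have $\Li C_p\subset\sv(\bC)\subset\Ls C_p$. A point of $\Ls C_p$ belongs to $\sv(\bC)$ if $\mathcal U$ contains the indices of a suitable subsequence. A point outside $\Li C_p$ stays at a positive distance from $C_p$ along an infinite set of indices. It is outside $\sv(\bC)$ if $\mathcal U$ contains that set. $\Box$\\

In particular, a limit convex set is the image of a convex subset of $\K^n$. Let $\bA$ consist of one lift of each point of $A$. If $A$ lies in one orthant, \eqref{sum} gives $\sv(Co(\bA))=\mathbb B[A]$. Hence, in general,
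\begin{equation}\label{contain}
\PP[A]\subset\sv(Co(\bA)).
\end{equation}

\subsection{The Case of One Signed Coordinate}

The next statement goes back to \cite{bh} in the orthant. With one signed coordinate, idempotent symmetric convexity agrees with the convexity of \cite{lv}. We include the proof.

\begin{prop}\label{one}
If $\bC$ is convex and $\sv(\bC)\subset\E^{n,1}$, then $\sv(\bC)$ is idempotent symmetric convex. If $K\subset\E^{n,1}$ is idempotent symmetric convex, then $\sv^{-1}(K)$ is convex. Consequently:

$(a)$ $\sv(Co(\bA))=\IS[A]$ for every lift $\bA$ of a finite set $A\subset\E^{n,1}$.

$(b)$ A nonempty compact subset of $\E^{n,1}$ is limit convex if and only if it is idempotent symmetric convex.
\end{prop}
\pf Let $\bx,\by\in\bC$ lift $x,y$, and let $0<\lambda\le1$. Put $\bl=-\bx_n/\by_n$ if $x_n=-\lambda y_n\ne0$, and $\bl=\hat\lambda$ otherwise. Then $(\bx+\bl\by)/(1+\bl)$ lifts $x\boxplus\lambda y$.

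Conversely, consider a convex combination of lifts of $x,y\in K$. We may assume that the weights have images $1$ and $\lambda\le1$. Put $w=x\boxplus\lambda y\in K$. The combination lifts $w$, unless $x_n=-\lambda y_n\neq0$. In that case, by \eqref{sum}, it lifts $w\boxplus\rho x$ or $w\boxplus\rho\lambda y$ for some $\rho\in[0,1]$. These points lie in $K$.

The two statements give $(a)$. By Lemma \ref{ultra}, the first also gives the necessity in $(b)$, and $(a)$ shows that $\IS[A]=\Lim Co^p(A)$. An idempotent symmetric convex set thus has the $N$-point property for all $N$, which gives the sufficiency. $\Box$

\section{Multiary Formulation: the Case of Two Signed Coordinates}

In this section, points are written $x=(z,u,v)$ with $z\in\R_+^{n-2}$. For $K\subset\E^{n,2}$, put $K^\pm=K\cap\{\pm u\ge0\}$. Up to a reflection, Proposition \ref{one} applies to each half. The problem is to lift the two halves compatibly.

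\subsection{Intermediate Points and Slopes}

For a point with $u\neq0$, define its {\bf slope} $\sigma(x)$ and its {\bf position} $e(x)$ by
\[
\sigma(x)=\frac vu,\qquad e(x)=\frac{(1,z)}{|u|}\in\R_+^{n-1}.
\]
A pair $(x,y)$ is {\bf opposite} if $u$ is positive at $x$ and negative at $y$. For a compact set $K$, let
\[
\mathcal K=\{\tau(1,z,v):\ \tau>0,\ (z,0,v)\in K\}
\]
be the cone over its section $u=0$. For an opposite pair, put
\begin{align*}
I(x,y)&=\{\delta\in\R:\ (e(x)\vee e(y),\delta)\in\mathcal K\},\\
J(x,y)&=I(x,y)\cap\big[\sigma(x)\smm(-\sigma(y)),\ \sigma(x)\smp(-\sigma(y))\big].
\end{align*}
The last interval is a singleton if the slopes differ, and is $[-|\sigma|,|\sigma|]$ if both equal $\sigma$.

If $K^+$ is idempotent symmetric convex, then $\sv^{-1}(K^+)$ is convex. So $I(x,y)$ and $J(x,y)$ are compact intervals, possibly empty. When $J(x,y)$ is nonempty, we write it as $[\underline\delta(x,y),\overline\delta(x,y)]$.

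For a lift $\bx=(\bz,\bu,\bv)$ of $x$ with $u\ne0$, put $\theta_x=\bv/\bu$. This is a lift of $\sigma(x)$.

\begin{lem}\label{cut}
Let $K\subset\E^{n,2}$ be compact, with $K^+$ and $K^-$ idempotent symmetric convex. Let $\bA$ lift a nonempty finite set $A\subset K$. Then $\sv(Co(\bA))\subset K$ if and only if
\begin{equation}\label{diff}
\sv(\theta_x-\theta_y)\in J(x,y)\quad\text{for every opposite pair in }A.
\end{equation}
If the coordinates of $\bA$ are $\R$-sums, then $\sv(Co(\bA))$ does not depend on $\mathcal U$, and is the limit of the corresponding $\varphi_p$-convex hulls.
\end{lem}
\pf For an opposite pair, the segment $[\bx,\by]$ meets the hyperplane $\bu=0$ at an intermediate point. The weight of each end is inversely proportional to its value of $|\bu|$. If $(z,0,v)$ is the image of this point, then $(1,z,v)$ is a positive multiple of
\[
\big(e(x)\vee e(y),\ \sv(\theta_x-\theta_y)\big).
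\]
Let $Z$ be the set of these images. By \eqref{sum}, condition \eqref{diff} says exactly that $Z\subset K$.

Each half $Co(\bA)\cap\{\pm\bu\ge0\}$ is the convex hull of the points of $\bA$ that it contains and of the intermediate points. Proposition \ref{one} gives
\begin{equation}\label{halves}
\sv(Co(\bA))=\IS[A^+\cup Z]\cup\IS[A^-\cup Z].
\end{equation}
This set lies in $K$ if and only if $Z$ does. For $\R$-sums, $A$ and $Z$ do not depend on $\mathcal U$, and Lemma \ref{ultra} applies. $\Box$

\subsection{Cyclic Characterization of the Limits}

\begin{thm}\label{cyclic}
A nonempty compact set $K\subset\E^{n,2}$ is limit convex if and only if the following conditions hold.

$(a)$ $K^+$ and $K^-$ are idempotent symmetric convex.

$(b)$ $J(x,y)\ne\emptyset$ for every opposite pair in $K$.

$(c)$ For every $m\ge1$, and all points $x^1,\dots,x^m\in K$ with $u>0$ and $y^1,\dots,y^m\in K$ with $u<0$ that share one slope,
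\[
\overline\delta(x^1,y^1)\smp\big(-\underline\delta(x^2,y^1)\big)\smp\overline\delta(x^2,y^2)\smp\cdots\smp\overline\delta(x^m,y^m)\smp\big(-\underline\delta(x^1,y^m)\big)\ \ge\ 0 .
\]
Moreover, suppose that $(a)$ holds, and that $(b)$ and $(c)$ hold for the points of a nonempty finite set $A\subset K$. Then $A$ lies in a subset of $K$ that is realizable over $\mathbb Q$.
\end{thm}
\pf For each opposite pair, draw an arc $x\to y$ of weight $\overline\delta(x,y)$ and an arc $y\to x$ of weight $-\underline\delta(x,y)$. Condition \eqref{diff} says that $\sv(\theta_a-\theta_b)\le\rho$ for each arc $a\to b$ of weight $\rho$.

Suppose that $K=\sv(\bC)$ with $\bC$ convex. Proposition \ref{one}, applied to the halves of $\bC$, gives $(a)$. Choose a lift in $\bC$ of each point of $K$. Then \eqref{diff} holds, which gives $(b)$. If $(c)$ failed along a cycle, the largest absolute value of a weight would be attained only by negative weights. The sum of the $\theta_a-\theta_b$ along the cycle would then be negative. But this sum is zero.

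Now let $A$ be as in the last statement, and let $M$ be its cardinality. Consider the points of $A$ of a given slope $\sigma$. The weights $\rho$ of the arcs between them satisfy $|\rho|\le|\sigma|$. Give such an arc the length
\[
M\hat\rho\quad\text{if }\rho>0,\qquad \hat\rho\quad\text{if }\rho\le0 .
\]
A simple cycle has at most $M$ arcs. By $(c)$, either all its weights vanish, or their largest absolute value $\rho$ is attained by a positive weight. In the second case its length is at least $M\hat\rho-(M-1)\hat\rho>0$. So no cycle has negative length.

Let $\pi_a$ be the least length of a path starting at $a$, the empty path included. Then $\pi_a-\pi_b$ is at most the length of any arc $a\to b$, and
\[
-(M-1)|\hat\sigma|\le\pi_a\le0 .
\]
Put $\theta_a=M\hat\sigma+\pi_a$. Then $\sv(\theta_a)=\sigma$, and \eqref{diff} holds for the pairs of slope $\sigma$.

Do this for every slope. For a pair with different slopes, \eqref{diff} follows from $(b)$ and \eqref{sum}. Lift a point $a=(z,u,v)$ of $A$ to $(\hat z,\hat u,\hat u\theta_a)$ if $u\ne0$, and to $(\hat z,0,\hat v)$ otherwise. All these coordinates are $\mathbb Q$-sums, so Lemma \ref{cut} proves the last statement.

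If $(a)$, $(b)$ and $(c)$ hold throughout $K$, it follows that $K$ has the $N$-point property for all $N$. Hence $K$ is limit convex. $\Box$

\subsection{From Two Points to an Arbitrary Number of Points}

\begin{thm}\label{arity}
$(a)$ If $s\le1$, or if $s=2$ and $n\le3$, every nonempty compact subset of $\E^{n,s}$ with the two-point property is limit convex. This includes the whole plane.

$(b)$ If $s\ge2$ and $n\ge4$, then for every $N$ some nonempty compact subset of $\E^{n,s}$ has the $N$-point property and is not limit convex.
\end{thm}
\pf $(a)$ For $s\le1$, use Proposition \ref{one}. For $s=2$, the two-point property gives conditions $(a)$ and $(b)$ of Theorem \ref{cyclic}, since each involves only two points at a time. In particular, the cone $\mathcal K$ is stable under $\boxplus$.

Suppose that $(c)$ fails along a cycle of slope $\sigma$. Let $\rho$ be the largest absolute value of its weights. Then $0<\rho\le|\sigma|$, all the weights lie in $[-\rho,\rho[$, and one equals $-\rho$. After possibly replacing $v$ with $-v$ and reversing the cycle, we may assume that $\underline\delta(x^2,y^1)=\rho$, with indices taken modulo $m$. Since $I(x^2,y^1)$ is an interval and $\rho>-|\sigma|$, we get
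\begin{equation}\label{min}
\min I(x^2,y^1)=\rho .
\end{equation}
Put
\[
e_0=e(x^2)\vee e(y^1),\qquad e_j=e(x^j)\vee e(y^j),\qquad\delta_j=\overline\delta(x^j,y^j)\quad(j=1,2).
\]
Then $e_0\le e_1\vee e_2$, and $\mathcal K$ contains $(e_0,\rho)$, $(e_1,\delta_1)$ and $(e_2,\delta_2)$.

Suppose first that $e_0\le e_j$ for some $j\in\{1,2\}$. Since $(\delta_j\boxplus\rho)\boxplus\rho=\rho$, we get $(e_j,\rho)\in\mathcal K$. Thus $\rho\in J(x^j,y^j)$, contrary to $\delta_j<\rho$.

Otherwise, the positions have exactly two coordinates, because $n\le3$. In one of them $e_1\ge e_0>e_2$, and in the other $e_2\ge e_0>e_1$. Hence $e_0=\alpha e_1\vee\beta e_2$ for some $\alpha,\beta\in\,]0,1]$. It follows that $\alpha\delta_1\boxplus\beta\delta_2\in I(x^2,y^1)$. This number is smaller than $\rho$, contrary to \eqref{min}.\\

$(b)$ We construct the set in $\E^{4,2}$. The same proof works after adding zero coordinates to $z$. Let $\ell\ge5N$ be odd. For $0\le j\le\ell$, put
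\[
x^j=2^j\big(2^j,\eta_j,(-1)^j,(-1)^j\big),\qquad e^j=e(x^j)=(2^{-j},2^j,\eta_j),
\]
where $\eta_0=\eta_\ell=0$ and $\eta_j=1$ otherwise. These points form a set $X$, and all have slope $1$. Consider the oriented cycle $0\to1\to\cdots\to\ell\to0$. If $i$ and $j$ are adjacent on it, then
\begin{equation}\label{dom}
e^k\le e^i\vee e^j\quad\Longrightarrow\quad k\in\{i,j\}.
\end{equation}
This follows from the third coordinate for the pair $\{0,\ell\}$, and from the first two for the other pairs.

For $i$ even, $j$ odd and $\delta=\pm1$, let $\zeta(i,j,\delta)$ be the point $(z,0,v)$ for which $(1,z,v)$ is a positive multiple of $(e^i\vee e^j,\delta)$. Let $Z$ consist of all these points, except $\zeta(i,j,-1)$ when $i\to j$ and $\zeta(i,j,1)$ when $j\to i$. Define
\[
K=\IS[X^+\cup Z]\cup\IS[X^-\cup Z].
\]
By Proposition \ref{one}, $K$ is compact, its section $u=0$ is $\IS[Z]$, and its halves are the two sets displayed.

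We first show that $K$ is not limit convex. Write the points of $Z$ in the form $(e_g,\delta_g)$ used to define them. By Proposition \ref{one}$(a)$, any $(e,\delta)\in\mathcal K$ satisfies
\[
e=\bigvee_g\lambda_ge_g,\qquad\delta=\sv\Big(\sum_g\bl_g\delta_g\Big),
\]
for some $\bl_g\ge0$ with images $\lambda_g$.

Let $e=e^i\vee e^j$ with $i,j$ adjacent. Let $g_0$ be the unique generator retained for this pair. By \eqref{dom}, we have $\lambda_g<1$ for $g\ne g_0$, and $\lambda_{g_0}\le1$. Thus $\delta=\delta_{g_0}$ if $\lambda_{g_0}=1$, and $|\delta|<1$ otherwise. For the pair $\{0,\ell\}$, the first coordinate of $e$ is $1$ and that of every $e_g$ is at most $1$. This forces $\lambda_{g_0}=1$.

If $K$ were limit convex, \eqref{diff} would therefore give elements $\theta_j\in\K$ with
\[
\sv(\theta_{j+1}-\theta_j)<1\quad(0\le j<\ell),\qquad\sv(\theta_0-\theta_\ell)=-1 .
\]
The sum of these differences would be negative, which is absurd.

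Finally, take $N$ points of $K$. By Proposition \ref{one}$(a)$ and Carath\'eodory's theorem over $\K$, each is generated by at most five points of $X^+\cup Z$ or of $X^-\cup Z$. Some point of $X$ is therefore unused. Remove it to obtain $X'$.

The cycle is now broken, so we can choose distinct positive integers $\theta_j$ that decrease along its remaining arcs. Lift $x^j=(z,u,v)\in X'$ to $(\hat z,\hat u,\theta_j\hat u)$, and lift $\zeta\in Z$ to $\hat\zeta$. The intermediate points have images $\zeta(i,j,\sgn(\theta_i-\theta_j))\in Z$. By Lemma \ref{cut} and \eqref{halves}, the set $\IS[X'^+\cup Z]\cup\IS[X'^-\cup Z]$ is limit convex. It lies in $K$ and contains the $N$ points. $\Box$

\subsection{Implications for Polytopal Sets}

\begin{prop}\label{tame}
Let $A\subset\E^{n,2}$ be finite and nonempty, and let $K=\PP[A]$.

$(a)$ If $K$ is limit convex, it is realizable over $\mathbb Q$.

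$(b)$ The set $\{\log c:\ c\in\mathcal R(A)\}$ is convex, possibly empty.

$(c)$ If $A$ has rational coordinates, one can decide in polynomial time whether $K$ is limit convex. The dimension $n$ may be part of the input.
\end{prop}
\pf $(a)$ Apply the last statement of Theorem \ref{cyclic} to $A$. By \eqref{contain}, the subset obtained is $K$.

$(b)$ Suppose that $\mathcal R(A)\ne\emptyset$, so that $K$ is limit convex. By Lemma \ref{cut} and \eqref{contain}, we have $c\in\mathcal R(A)$ if and only if \eqref{diff} holds. Only the pairs with a common slope $\sigma\ne0$ impose a condition. With $\gamma_x=c_{x,n}/c_{x,n-1}$, it reads $\sigma\sgn(\gamma_x-\gamma_y)\in J(x,y)$. This confines $\log\gamma_x-\log\gamma_y$ to an interval.

$(c)$ There are four orthants to consider. To test whether a point $y\in O$ lies in $\mathbb B[A\cap O]$, take for each $x\in A\cap O$ the largest $\lambda_x\le1$ with $\lambda_x|x|\le|y|$. Then check that these weights have maximum $1$ and produce $y$. So membership in $K$ is decidable in polynomial time.

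For two points of $A^+$ whose last coordinates have opposite signs, form the point $\lambda x\boxplus\mu y$, with $\lambda,\mu\geq 0$ and $\max\{\lambda,\mu\}=1$, whose last coordinate vanishes. Let $Z'$ be the set of these points. Cutting a lifted hull along $\bv=0$ gives $\IS[A^+]=\PP[A^+\cup Z']$. Hence $K^+=\PP[A^+]$ is idempotent symmetric convex if and only if $Z'\subset K$. The same test applies to $K^-$.

As in $(a)$, the other two conditions of Theorem \ref{cyclic} need only be checked on $A$. Consider a fibre $\{v:(z,0,v)\in K\}$. In a Max-Times representation of one of its points, a weight that is not the largest allowed by $z$ and by the bound $1$ can be raised to that value, or lowered to zero, without changing $z$. So each endpoint of the fibre has the form $\lambda v'$, where $(z',0,v')\in A$ and $\lambda\le1$ is maximal with $\lambda z'\le z$. Testing these candidates determines the intervals $J(x,y)$.

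Finally, the cyclic condition fails if and only if, among the points of one slope, an arc of weight $-\rho<0$ lies on a cycle whose weights are all smaller than $\rho$. This is one reachability test for each negative arc. $\Box$

\section{From Planar Configurations to the Universality of Limit Polytopes}

We now show that none of this structure survives a third signed coordinate. A set $S\subset\R^d$ is {\bf primary} if it is given by finitely many polynomial equations and strict inequalities with integer coefficients. For an ordered field $F$, we write $S(F)$ for the solution set of the same system in $F^d$.

\subsection{Planar Configurations with Signs}

The {\bf type} of a subspace $W\subset F^3$ is the set $\sgn(W)\subset\{-1,0,1\}^3$ of the sign vectors of its elements. Subspaces of dimensions $1$ and $2$ are called points and lines. Giving the type of a point amounts to giving the sign vector of a generator, up to a global sign. For a line, the same holds with a normal vector. The type determines the dimension and is unchanged by extension of the ordered field.

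A {\bf configuration} is a finite graph in which each vertex $g$ carries the type $\Sigma_g$ of a point or of a line, and each edge joins a point $g$ to a line $g'$ with $\Sigma_g\subset\Sigma_{g'}$. A {\bf realization} over $F$ assigns to each vertex $g$ a subspace $W_g\subset F^3$ of type $\Sigma_g$, with $W_g\subset W_{g'}$ along each edge. The configuration is {\bf planar} if its graph is.

\begin{lem}\label{planar}
From a system defining a primary set $S$, one can construct in polynomial time a planar configuration whose realizations over any ordered field $F$ are in bijection with $S(F)\times F_{>0}^M$, for some $M$. Over $\R$, this bijection is a homeomorphism.
\end{lem}
\pf {\it Normal form.} Write each unknown as a difference of two positive unknowns. This adds one free positive parameter, namely the smaller of the two. Move negative terms to the other side, add $1$ to both sides, and replace strict inequalities with equations by means of positive slack unknowns. Then name the intermediate results of the additions and multiplications. We obtain polynomially many equations of the forms
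\[
x_i+x_j=x_k,\qquad x_ix_j=x_k
\]
in positive quantities $x_0=1,x_1,x_2,\dots$. The slacks and the intermediate results are determined by the other unknowns.

{\it Arithmetic.} Use the affine coordinates $(X,Y)$ for the point spanned by $(X,Y,1)$, and call the point positive if $X,Y>0$. Consider the three pencils of lines
\[
X=\alpha,\qquad Y=\beta,\qquad Y=\gamma X\qquad(\alpha,\beta,\gamma>0).
\]
The positive points form one type, and so does each pencil. A positive point lies on exactly one line of each pencil. Two lines of different pencils meet in exactly one point, and it is positive.

For each $i$, take two vertices for the lines $X=\alpha_i$ and $Y=\beta_i$. A positive point joined to $X=\alpha_i$ and $Y=\beta_j$ must be $(\alpha_i,\beta_j)$. We add the following gadgets, each with its own new vertices.
\begin{itemize}
\item For each $i\ne0$, the points $(\alpha_0,\beta_0)$ and $(\alpha_i,\beta_i)$ are joined to a line of the third pencil. This says that $\alpha_i/\alpha_0=\beta_i/\beta_0$. We call this ratio $x_i$.
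\item For a product, the points $(\alpha_k,\beta_j)$ and $(\alpha_i,\beta_0)$ are joined to a line of the third pencil. This says that $x_ix_j=x_k$.
\item For a sum, take the point $(\alpha_i,\beta_j)$, a point with signs $(+,0,+)$ on $X=\alpha_k$, and a point with signs $(0,+,+)$ on $Y=\beta_k$. Join all three to a line whose normal has signs $(+,+,-)$. This says that $\alpha_i/\alpha_k+\beta_j/\beta_k=1$, that is, $x_i+x_j=x_k$.
\end{itemize}
A realization is the same thing as a solution together with $\alpha_0,\beta_0>0$.

{\it Removal of the crossings.} Each gadget is a star. Draw the stars disjointly, and draw the remaining edges in their complement with polynomially many simple crossings. Each of these edges joins a line of one of the pencils to a point. We call such an edge a wire of that pencil.

Suppose that two wires of the same pencil cross. End the first wire just before the crossing, at a new positive point $Q$. Join $Q$ to two new lines, one from each of the other pencils. From these lines, run two parallel wires across the second wire to a new positive point $Q'$. Join $Q'$ to a new line of the original pencil, from which the first wire resumes. In any realization $Q'=Q$, so the original line is transmitted. The position of $Q$ on that line is one new free positive parameter. After these changes, only wires of different pencils cross.

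At such a crossing, end both wires at a new positive point. Join this point to two new lines of the same two pencils, from which the wires resume. The point must be the intersection of the two incoming lines, and the outgoing lines must equal the incoming ones. No parameter is added.

The resulting graph is planar. Over $\R$, all the correspondences used are continuous in both directions. $\Box$

\subsection{Storing a Configuration in a Polytopal Set}

Let a planar configuration be given, with vertex set $V$ of cardinality $N\ge1$. Schnyder's theorem \cite{sch} states that the vertex-edge incidence order of a planar graph is the intersection of three linear orders. Such orders can be computed in polynomial time \cite{sch,sch90}. The ranks of the vertices in them give a map $a:V\to[N]^3$ with two properties:
\begin{itemize}
\item $a(g)\le a(g')$ only if $g=g'$;
\item for an edge $gg'$, we have $a(h)\le a(g)\vee a(g')$ only if $h\in\{g,g'\}$.
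\end{itemize}

For $b\in[N]^3$, put $V(b)=\{g:a(g)\le b\}$. We define {\bf sites} $b$, with types $\Sigma_b$, as follows.
\begin{itemize}
\item For a vertex $g$, the vector $a(g)$ is a site of type $\Sigma_g$.
\item For an edge $gg'$, the vector $a(g)\vee a(g')$ is a site. Its type is that of the line on this edge.
\item If $V(b)$ is nonempty and is neither a vertex nor an edge, then $b$ is a site of type $\{-1,0,1\}^3$.
\end{itemize}
Sites of the first two kinds are {\bf bound}, and the others are {\bf free}.

\begin{lem}\label{sites}
$(a)$ If $b\le b'$ are sites, then $\Sigma_b\subset\Sigma_{b'}$.

$(b)$ The set of sites is stable under $\vee$.

$(c)$ No site is strictly smaller than a bound site in all three coordinates.
\end{lem}
\pf If $V(b')$ is a vertex or an edge, every site $b\le b'$ is bound, and equals the join of the $a(g)$ with $g\in V(b)\subset V(b')$. This gives $(a)$ and $(b)$, the case where $b'$ is free being immediate.

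If $(c)$ failed at $b$, some $g\in V(b)$ would have $a(g)<b$ in all coordinates. This is impossible if $b=a(g)$. If $b=a(g)\vee a(g')$, it would imply $a(g)<a(g')$. $\Box$\\

We now define
\begin{equation}\label{defA}
A=\big\{2^{-b_3}(2^{b_1},2^{b_2},\sigma):\ b\text{ a site},\ \sigma\in\Sigma_b\big\}\subset\R_+^2\times\R^3,\qquad K=\PP[A].
\end{equation}
This set has at most $27N^3$ generators. It depends only on the graph, the types and the chosen orders, and not on any realization.

We work in homogeneous coordinates. Let $\widetilde K$ consist of the positive multiples of the vectors $(z_1,z_2,1,v)$ with $(z_1,z_2,v)\in K$. We use the same notation for subsets of $\K^5$. The elements of $\widetilde K$ are exactly the nonempty finite sums
\begin{equation}\label{rep}
(z,v)=\lambda_1(2^{b^1},\sigma^1)\boxplus\cdots\boxplus\lambda_m(2^{b^m},\sigma^m),
\end{equation}
where $\lambda_j>0$, the $b^j$ are sites, and the $\sigma^j\in\Sigma_{b^j}$ lie in a common orthant.

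Let $c$ be a family of positive coefficients for $A$. Up to a positive factor, the corresponding lift of the point indexed by $(b,\sigma)$ is $(\bz_{b,\sigma},w_{b,\sigma})$. Here $\sv(\bz_{b,\sigma})=2^b$, and $w_{b,\sigma}$ is the real vector obtained by multiplying the nonzero entries of $\sigma$ by their coefficients.

A real realization of the configuration assigns a subspace $W_b$ to each site. Take $W_g$ at $a(g)$, the line of an edge at the site of that edge, and $\R^3$ at a free site. Then $W_b$ has type $\Sigma_b$ and increases with $b$.

\begin{lem}\label{forward}
If there is a real realization with $w_{b,\sigma}\in W_b$ for all $(b,\sigma)$, then $c\in\mathcal R(A)$.
\end{lem}
\pf By Lemma \ref{ultra} and \eqref{contain}, it is enough to show, for every $\mathcal U$, that any combination
\[
(\bz,\bv)=\sum_j\bl_j(\bz_{b^j,\sigma^j},w_{b^j,\sigma^j}),\qquad\bl_j>0,
\]
has its image $(z,v)$ in $\widetilde K$. With $\lambda_j=\sv(\bl_j)$, we have $z=\bigvee_j\lambda_j2^{b^j}$.

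Let $r$ be one of the nonzero numbers $|v_i|$. Let $\tau^r$ be the sign vector with entries $\sgn(v_i)$ where $|v_i|\ge r$, and $0$ elsewhere. Some index $j$ has $\lambda_j\ge r$. Let $b(r)$ be the join of the $b^j$ over all such indices. It is a site by Lemma \ref{sites}$(b)$, and $r2^{b(r)}\le z$. We claim that $\tau^r\in\Sigma_{b(r)}$.

Let $\bv'$ be the part of $\bv$ contributed by the indices with $\lambda_j\ge r$. Every coordinate of $\sv(\bv-\bv')$ has absolute value smaller than $r$. So $\sv(\bv')$ agrees with $v$ where $|v_i|\ge r$, and has absolute value smaller than $r$ elsewhere.

The vector $\bv'$ lies in the $\K$-span of $W_{b(r)}$. Over any ordered field, a vector of a subspace is a positive combination of vectors of minimal support of that subspace lying in the same closed orthant. This is the conformal decomposition of \cite{rock}, obtained by induction on the support. Here the vectors of minimal support are multiples of real vectors. Thus $\bv'=\sum_l\boldsymbol\mu_lw_l$, with $\boldsymbol\mu_l>0$ and with real vectors $w_l\in W_{b(r)}$ in a common orthant. Since nothing cancels, the sum of the $w_l$ with $\sv(\boldsymbol\mu_l)\ge r$ has sign vector $\tau^r$. This proves the claim.

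Now $(z,v)$ is the $\boxplus$-sum of the vectors $\lambda_j(2^{b^j},0)$ and $r(2^{b(r)},\tau^r)$. It therefore has the form \eqref{rep}. $\Box$\\

Conversely, every convex lift of $K$ produces a realization. It need not be symmetric or polyhedral.

\begin{lem}\label{backward}
Let $K=\sv(\bC)$ with $\bC$ convex. For a bound site $b$, let $Y_b\subset\Bbbk^3$ be the set of the residues of the vectors $\bv$ such that $(\bz,\bv)\in\widetilde\bC$ for some $\bz$ with $\sv(\bz)\le2^b$. Then $Y_b$ is well defined and is a subspace of type $\Sigma_b$. The $Y_{a(g)}$ form a realization over $\Bbbk$, and at the site of an edge $Y_b$ is the line of that edge.
\end{lem}
\pf Let $(z,v)\in\widetilde K$ with $z\le2^b$, and write it as in \eqref{rep}. Lemma \ref{sites}$(c)$ gives $\lambda_j\le1$ for all $j$. Hence $|v_i|\le1$, and the residues are defined.

If $\lambda_j=1$, then $b^j\le b$, so $\sigma^j\in\Sigma_b$. The residue of any lift of $v$ has as its sign vector the $\boxplus$-sum of these $\sigma^j$. A type contains $0$ and is stable under sums within an orthant. Hence $\sgn(Y_b)\subset\Sigma_b$. Equality holds because each $(2^b,\sigma)$ with $\sigma\in\Sigma_b$ has a lift in $\widetilde\bC$.

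The condition $\sv(\bz)\le2^b$ is preserved by sums and by multiplication by lifts of $1$. So $Y_b$ is a convex cone over $\Bbbk$.

We show that $-w\in Y_b$ for each $w\in Y_b$, by induction on the support of $w$. Let $w\ne0$. Since $\Sigma_b=-\Sigma_b$, some $w'\in Y_b$ has the opposite sign vector. Choose $\lambda>0$ so that $w''=w+\lambda w'$ has smaller support than $w$. Then $-w''\in Y_b$ by induction, and $-w=\lambda w'+(-w'')\in Y_b$. Thus $Y_b$ is a subspace.

Finally, $Y_b$ increases with $b$. At the site of an edge from a point $g$ to a line $g'$, it contains $Y_{a(g)}$ and $Y_{a(g')}$. It has the same type as the latter, hence the same dimension, so they are equal. Therefore $Y_{a(g)}\subset Y_{a(g')}$. $\Box$

\subsection{The Universality Theorem and some Implications}

\begin{thm}\label{univ}
From a system defining a primary set $S\subset\R^d$, one can construct in polynomial time a finite set $A\subset\R_+^2\times\R^3$, whose coordinates are $0$ or $\pm2^j$ with $j\in\mathbb Z$, such that:

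$(a)$ $\PP[A]$ is limit convex if and only if $S\ne\emptyset$.

$(b)$ For each subfield $F$ of $\R$, the set $\PP[A]$ is realizable over $F$ if and only if $S\cap F^d\neq\emptyset$.

$(c)$ $\mathcal R(A)$ is homeomorphic to $S\times\R^M$ for some $M$.
\end{thm}
\pf Take the configuration of Lemma \ref{planar} and define $A$ by \eqref{defA}.

A point of $S\cap F^d$ gives a realization over $F$. Choose each $w_{b,\sigma}$ in $W_b\cap F^3$ with sign vector $\sigma$, and set the other coefficients equal to $1$. By Lemma \ref{forward}, $K$ is realizable over $F$. This proves the sufficiency in $(a)$ and $(b)$.

If $K$ is limit convex, Lemmas \ref{ultra}, \ref{backward} and \ref{planar} give a point of $S(\Bbbk)$. It is also a solution in the real closure of $\Bbbk$. By Tarski's transfer principle, $S\ne\emptyset$. This proves $(a)$.

Suppose that $K$ is realizable over $F$. Then we can take $\widetilde\bC$ to be generated by finitely many vectors $(\bz^j,\bv^j)$ whose coordinates are $F$-sums. The $\bz^j$ are positive. So if a positive combination satisfies $\sv(\bz)\le2^b$, each of its terms does too. Hence $Y_b$ is spanned by residues of vectors $\bl\bv^j$.

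Such a residue, when nonzero, is a multiple of the vector of the coefficients of $r^q$ in $\bv^j$, where $r$ is the largest base that occurs in $\bv^j$. That vector lies in $F^3$. The realization of Lemma \ref{backward} is therefore defined over $F$, which proves $(b)$.

For $(c)$, let $c\in\mathcal R(A)$ and apply Lemma \ref{backward} to the corresponding polytope. For a bound site $b$, the subspace $Y_b$ contains the real vectors $w_{b,\sigma}$. These exhibit every sign vector of $\Sigma_b$, so they span $Y_b$. Thus $c$ determines a real realization with $w_{b,\sigma}\in W_b$, and this realization depends continuously on $c$.

Together with Lemma \ref{forward}, this identifies $\mathcal R(A)$ with the set of the following data:
\begin{itemize}
\item a real realization of the configuration;
\item for each $(b,\sigma)$ with $\sigma\ne0$, a vector of $W_b$ with sign vector $\sigma$;
\item arbitrary positive coefficients for the first two coordinates of the points of $A$.
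\end{itemize}
Each $W_b$ has dimension at most two or equals $\R^3$. So its vectors of sign $\sigma$ form a relatively open simplicial cone, spanned by unit vectors of minimal support. The sign vectors of these unit vectors are fixed by the type, and the vectors vary continuously with the realization. Using them as a basis, we see that $\mathcal R(A)$ is homeomorphic to the product of the space of real realizations with an open orthant. Lemma \ref{planar} completes the proof. $\Box$

\begin{cor}
$(a)$ Given a finite set $A\subset\R_+^2\times\R^3$ with rational coordinates, deciding whether $\PP[A]$ is limit convex is $\exists\R$-hard, and in particular NP-hard.

$(b)$ For each proper subfield $F$ of the field of real algebraic numbers, some limit convex polytopal subset of $\R_+^2\times\R^3$ is not realizable over $F$.
\end{cor}
\pf Deciding whether a system of integer polynomial equations has a real solution is complete for $\exists\R$, which gives $(a)$. For $(b)$, take $S=\{\alpha\}$, where $\alpha\notin F$ is a real algebraic number. This set is defined by the minimal polynomial of $\alpha$ and an isolating interval with rational endpoints. $\Box$

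\begin{rem}\textnormal{By Proposition \ref{tame}$(a)$ and $(b)$, three signed coordinates are necessary for Theorem \ref{univ}, however many nonnegative coordinates are allowed. We do not know whether the total dimension five can be lowered. Nor do we know whether the two-point property, or some $N$-point property, characterizes the limit convex subsets of the whole of $\R^3$. This is the only case not covered by Theorem \ref{arity}.}
\end{rem}

\begin{thebibliography}{99}

\bibitem{ags}
{\sc X. Allamigeon, S. Gaubert and M. Skomra},
The tropical analogue of the Helton-Nie conjecture is true,
{\it J. Symbolic Comput.} {\bf 91} (2019), 129--148.

\bibitem{b15}
{\sc W. Briec},
Some remarks on an idempotent and non-associative convex structure,
{\it J. Convex Anal.} {\bf 22} (2015), 259--289.

\bibitem{b25}
{\sc W. Briec},
On the multiary algebraic formulation of an idempotent symmetric limit convex structure,
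arXiv:2509.14843.

\bibitem{bh}
{\sc W. Briec and C. D. Horvath},
$\mathbb B$-convexity,
{\it Optimization} {\bf 53} (2004), 103--127.

\bibitem{dy}
{\sc M. Develin and J. Yu},
Tropical polytopes and cellular resolutions,
{\it Experiment. Math.} {\bf 16} (2007), 277--291.

\bibitem{dkmr}
{\sc M. G. Dobbins, L. Kleist, T. Miltzow and P. Rz\c{a}\.zewski},
Completeness for the complexity class $\forall\exists\R$ and area-universality,
{\it Discrete Comput. Geom.} {\bf 70} (2023), 154--188.

\bibitem{law}
{\sc J. Lawrence},
Lopsided sets and orthant-intersection by convex sets,
{\it Pacific J. Math.} {\bf 104} (1983), 155--173.

\bibitem{lr}
{\sc A. H. Lightstone and A. Robinson},
{\it Nonarchimedean Fields and Asymptotic Expansions},
North-Holland, 1975.

\bibitem{ls}
{\sc G. Loho and M. Skomra},
Signed tropical halfspaces and convexity,
arXiv:2206.13919.

\bibitem{lv}
{\sc G. Loho and L. A. V\'egh},
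Signed tropical convexity,
in {\it ITCS 2020}, LIPIcs {\bf 151}, 24:1--24:35.

\bibitem{mnev}
{\sc N. E. Mn\"ev},
The universality theorems on the classification problem of configuration varieties and convex polytopes varieties,
in {\it Topology and Geometry: Rohlin Seminar}, Lecture Notes in Math. {\bf 1346}, Springer, 1988, 527--543.

\bibitem{rg}
{\sc J. Richter-Gebert},
{\it Realization Spaces of Polytopes},
Lecture Notes in Math. {\bf 1643}, Springer, 1996.

\bibitem{rock}
{\sc R. T. Rockafellar},
The elementary vectors of a subspace of $\R^N$,
in {\it Combinatorial Mathematics and its Applications}, Univ. North Carolina Press, 1969, 104--127.

\bibitem{sch}
{\sc W. Schnyder},
Planar graphs and poset dimension,
{\it Order} {\bf 5} (1989), 323--343.

\bibitem{sch90}
{\sc W. Schnyder},
Embedding planar graphs on the grid,
in {\it Proc. First ACM-SIAM Symposium on Discrete Algorithms}, 1990, 138--148.

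\bibitem{shor}
{\sc P. W. Shor},
Stretchability of pseudolines is NP-hard,
in {\it Applied Geometry and Discrete Mathematics}, DIMACS Ser. {\bf 4}, Amer. Math. Soc., 1991, 531--554.

\end{thebibliography}
\end{document}
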